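# Confidence bands at the $L_\infty$-optimal bandwidth in deconvolution density estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** Bissantz, Dümbgen, Holzmann and Munk suggested computing confidence bands at the bandwidth that minimizes the $L_\infty$-error of a deconvolution kernel estimator, with neither undersmoothing nor bias correction. We develop a theory for this proposal. We consider flat top kernels, errors whose characteristic function decays like an exact power $t^{-\beta}$ (error-free data included), and the $L_\infty$-distance weighted in the same way as the band. Suppose that the maximal bias varies regularly with index $a$ and is concentrated on a set of dimension $d$. Then the coverage probability at the optimal bandwidth tends to the nominal level if $\sqrt d<2a/(2a+2\beta+1)$, and to 0 under the reverse strict inequality. We then construct a randomized data-driven bandwidth selector which uses no smoothness constants. Under a local self-similarity condition it gives the uncorrected asymptotic and bootstrap bands asymptotically exact coverage. For a class containing densities with finitely many power-type singularities, and normal densities centred in the interval of interest, coverage is exact and both the error and the half-width are asymptotically equal to the smallest error over all bandwidths. Under a derivative condition on the error, no equally valid band stays within a constant factor of this benchmark once singular sets of positive dimension are admitted.

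*Keywords:* Bandwidth selection; Bootstrap; Confidence band; Deconvolution; Oracle property; Undersmoothing

## 1. Introduction

A confidence band around a kernel estimate can be used only after a bandwidth has been chosen. The limit theorems that began with Bickel and Rosenblatt (1973) describe the deviation of the estimator from its mean, so the usual advice is to undersmooth or to allow for the bias explicitly. For pointwise intervals, the bandwidth which is best for estimation is indeed too large for inference (Hall and Horowitz, 2013; Armstrong and Kolesár, 2020).

Bissantz *et al.* (2007) constructed asymptotic and bootstrap bands in the deconvolution problem. Their theorems assume undersmoothing, but in their simulations they aimed at the bandwidth that minimizes the $L_\infty$-error. They cautioned that the resulting bands are justified only for the mean of the estimator. Nevertheless the bootstrap bands covered the density itself about as often as they should. This leaves two questions. Is the uncorrected band valid at the $L_\infty$-optimal bandwidth? Can this bandwidth be found from the data?

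Later work addresses neighbouring problems. Lounici and Nickl (2011) gave conservative deconvolution bands, and Kato and Sasaki (2018) gave undersmoothed bands for an estimated error distribution. Bands that adapt to unknown smoothness do not exist in general (Low, 1997), but they do under self-similarity conditions (Picard and Tribouley, 2000; Giné and Nickl, 2010; Bull, 2012; Chernozhukov *et al.*, 2014; Patschkowski and Rohde, 2019). These constructions undersmooth or add a bound for the bias. The price is a factor in the width which diverges or depends on the self-similarity constants, and Armstrong (2021) showed that such a dependence cannot be avoided over the usual self-similar classes. As for bandwidth selection, cross-validation attains the smallest $L_2$-error with factor 1 (Stone, 1984), and factor 3 is attainable in $L_1$ (Devroye and Lugosi, 1996). In $L_\infty$ there are oracle inequalities with larger constants (Lepski, 2013) and sharp worst case results (Tsybakov, 1998). Our goal is to obtain factor 1 and exact coverage from one and the same bandwidth.

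We observe independent copies $X_1,\dots,X_n$ of $X=Z+\varepsilon$, where $Z$ has unknown density $f$ and $\varepsilon$ is independent of $Z$ with known distribution $\psi$. Thus $X$ has density $g=f*\psi$. Write $\Phi_f(t)=\int f(x)e^{itx}\,dx$ and let $\hat\Phi_n$ be the empirical characteristic function. The estimator with kernel $k$ and bandwidth $h$ is

$$
\hat f_h(x)=\frac1{2\pi}\int e^{-itx}\,\Phi_k(ht)\,\frac{\hat\Phi_n(t)}{\Phi_\psi(t)}\,dt. \tag{1}
$$

Its bias is $b_h=k_h*f-f$, where $k_h=k(\cdot/h)/h$.

In Section 2 we define the bands and describe the bias in three examples. In Section 3 we answer the first question for regularly varying bias. The answer depends on the dimension of the set which carries the bias, and it changes at an explicit threshold. In Section 4 we construct the selector, give conditions for exact coverage and for factor 1, and show that singular sets of positive dimension are an obstruction to having both. Section 5 records the limitations of the results. All proofs are in Appendix A.

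## 2. The bands and the bias

**Assumption 1.** $\Phi_k$ is even, infinitely differentiable and non-increasing on $[0,\infty)$. It equals 1 on $[-c_0,c_0]$ for some $c_0>0$ and vanishes outside $[-1,1]$.

**Assumption 2.** $\Phi_\psi$ has no zeros, and $t^\beta\Phi_\psi(t)=C_\varepsilon+O(t^{-c})$ as $t\to\infty$, for some $\beta\ge0$, $c>0$ and $C_\varepsilon\neq0$.

This covers gamma and Laplace errors, and direct observations ($\beta=0$). Put $I=[0,1]$. In the assumptions on $f$, $L\geq2$ is an unknown constant and $I'=[-1/L,1+1/L]$.

**Assumption 3.** $f\le L$ and $|f(x)-f(y)|\le L|x-y|^{1/L}$ on $\mathbb R$, and $g\ge1/L$ on $I$.

Let $K$ be the real function with $\Phi_K(t)=t^\beta\Phi_k(t)/C_\varepsilon$ for $t>0$, and set

$$
\gamma=\beta+\tfrac12,\qquad \sigma_h=\|K\|_2\,n^{-1/2}h^{-\gamma},\qquad u_h=\{2\log(1/h)\}^{1/2},\qquad N_h=\sigma_hu_h. \tag{2}
$$

The standard deviation of $\hat f_h(x)$ is approximately $\sigma_hg(x)^{1/2}$. We therefore use the weighted norm $\|v\|_T=\sup_{x\in T}|v(x)|/g(x)^{1/2}$, omitting $T$ when $T=I$. The maximal bias and the error are

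$$
B(h)=\|b_h\|,\qquad D(h)=\|\hat f_h-f\|. \tag{3}
$$

Bandwidths range over $\mathcal H_n=[(\log n)^{20}/n,\ 1/\log\log n]$. The *$L_\infty$-optimal bandwidth* $h^{\rm opt}$ is a minimizer of $D$ on $\mathcal H_n$. It depends on both $f$ and the sample.

Let $\tilde g$ be an estimator, for example an ordinary kernel estimator, with

$$
\sup_I|\tilde g-g|=o_P(1/\log n). \tag{4}
$$

The bands of Bissantz *et al.* (2007) are

$$
\hat f_h(x)\pm q_h\,\sigma_h\,\tilde g(x)^{1/2},\qquad x\in I. \tag{5}
$$

For the asymptotic band, $q_h=u_h+z_\alpha/u_h$, where $\Gamma(z_\alpha)=1-\alpha$ and

$$
\Gamma(z)=\exp\{-\|K'\|_2\,e^{-z}/(\pi\|K\|_2)\}.
$$

For the bootstrap band, $q_h$ is the conditional $(1-\alpha)$-quantile of $\sup_I|\hat f_h^*-\hat f_h|/(\sigma_h\tilde g^{1/2})$. Here $\hat f^*_h$ is computed from $n$ draws with replacement from the sample, with $h$ held fixed. Our statements about band (5) apply to both choices.

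### 2.1. Example 1 (isolated singularities)

Let $S\subset I$ be finite and non-empty, and let $a>0$. For $z\in S$ let $p_z(y)=c_z^+y_+^a+c_z^-(-y)_+^a$ be a function which is not a polynomial. Suppose that $f-\sum_zp_z(\cdot-z)$ is Hölder of some order $a'>a$ near $I$. Then, uniformly near $I$,

$$
b_h(x)=h^a\sum_{z\in S}\varphi_z\{(x-z)/h\}+O(h^{a'}), \tag{6}
$$

with rapidly decreasing functions $\varphi_z$, and $B(h)/h^a$ has a positive limit. This includes gamma and Weibull densities with shape greater than 1, the Laplace density, and continuous splines with a genuine knot in $I$.

### 2.2. Example 2 (an oscillating singularity)

Let $z\in(0,1)$ and $\nu,\theta>0$. Suppose that near $I$ the density is a $C^\infty$-function plus $c_1(x-z)_+^\nu\sin\{(x-z)^{-\theta}\}$, with $c_1\ne0$. With $a=\nu/(1+\theta)$ and some $c>0$,

$$
b_h(z+x)=c_1x_+^\nu\,\{\Phi_k(\theta hx^{-1-\theta})-1\}\sin(x^{-\theta})+O(h^{a+c}). \tag{7}
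$$

Again $B(h)/h^a$ has a positive limit. However, the bias is now nearly maximal on about $h^{-\theta/(1+\theta)}$ intervals of length $h$.

### 2.3. Example 3 (a supersmooth density)

If $f$ is normal with mean $\mu\in I$, then $|b_h|$ is maximal at $\mu$, and $B(h)$ decreases faster than every power of $h$.

## 3. Confidence bands at the optimal bandwidth

**Assumption 4.** There are $a>0$ and $d\in[0,1)$ such that the following hold as $h\to0$.

(a) $B$ is positive, and $B(\lambda h)/B(h)\to\lambda^a$ for every $\lambda>0$.

(b) There are sets $S_h$ of at most $h^{-d-o(1)}$ points with

$$
|b_h(x)|\le L\,B(h)\,\{1+\operatorname{dist}(x,S_h)/h\}^{-1/L},\qquad x\in I'. \tag{8}
$$

(c) For every $\delta>0$, the inequality $|b_h|/g^{1/2}\ge(1-\delta)B(h)$ holds at $h^{-d+o(1)}$ points of $I$ with mutual distances at least $h$.

Example 1 satisfies this with $d=0$, and example 2 with $d=\theta/(1+\theta)$. Thus every pair $(a,d)$ occurs. Put

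$$
r=\frac a{a+\gamma}=\frac{2a}{2a+2\beta+1}.
$$

**Theorem 1.** Suppose that assumptions 1–4 hold, and let $h_n\in\mathcal H_n$ solve $B(h)=N_h$. Let $\check h\in\mathcal H_n$ be any random bandwidth with $D(\check h)/D(h^{\rm opt})\to1$ in probability, for instance $h^{\rm opt}$ itself. Then, in probability,

$$
\check h/h_n\to\max(1-\sqrt d,\ \gamma\sqrt d/a)^{1/(a+\gamma)}.
$$

(a) If $\sqrt d<r$, then for every $z$

$$
P\left[u_{h^{\rm opt}}\{D(h^{\rm opt})/\sigma_{h^{\rm opt}}-u_{h^{\rm opt}}\}\le z\right]\to\Gamma(z),
$$

and band (5) with $h=h^{\rm opt}$ contains $f$ with probability tending to $1-\alpha$.

(b) If $\sqrt d>r$, then $D(\check h)/N_{\check h}\to\sqrt d/r$ in probability, and band (5) with $h=\check h$ contains $f$ with probability tending to 0.

### 3.1. Remark 1 (origin of the threshold)

For $h$ of order $h_n$ we show that

$$
D(h)=\{1+o_P(1)\}\max\{N_h,\ B(h)+\sqrt d\,N_h\}. \tag{9}
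$$

The first term is the error where there is no bias. The second is the error where the bias lives, and its factor $\sqrt d$ is familiar from sparse signal detection (Donoho and Jin, 2004). For $\sqrt d<r$, the minimum of expression (9) lies at the kink where the two terms meet. There the maximal error equals the maximal noise, even at the scale of the extreme value limit.

The bias in case (a) is far from negligible. Its maximum is the fraction $1-\sqrt d$ of the half-width, and so exceeds the standard deviation by a factor of order $(\log n)^{1/2}$.

## 4. Data-driven confidence bands

### 4.1. An $L_\infty$-based bandwidth selector

To find the kink we must estimate $B(h)$ with vanishing relative error. Comparing $\hat f_h$ with a much less smoothed estimate on all of $I$ fails, because the noise of the latter is larger than $B(h)$. We first locate the bias by using larger bandwidths, and make the comparison only there. Comparison of bandwidths goes back to Lepski (1991), and tracking singularities across scales to Mallat and Hwang (1992).

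Let $U$ be uniform on $[0,1]$ and independent of the data. For a bandwidth $h$, with $u=u_h$, put

$$
\eta_h=1/\log u,\qquad \tau_h=1-(1+U)\eta_h,\qquad h'=hu^{-1/(4\gamma)},\qquad H_1=hu^8,\qquad H_2=hu^9.
$$

Form a grid in $\mathcal H_n$ by starting at its upper end point and passing repeatedly from $h$ to $he^{-\eta_h}$. Write $\Delta_{h,H}=|\hat f_h-\hat f_H|/\tilde g^{1/2}$ and $R(h)=\sup_I\Delta_{h,h'}$.

(a) *Initialization step:* let $\tilde h$ be the largest grid point with $R(h)\le\tau_hu_hN_h$.

(b) *Test for a sudden increase:* if $R(2\tilde h)>u_{\tilde h}^2N_{\tilde h}$, let $\hat h$ be the next grid point below $\tilde h$, and stop.

(c) *Selection step:* otherwise, for each grid point $h$, let $\hat F$ be the set of $x\in I$ within distance $he^{u/2}$ of some $y\in I$ with $\Delta_{H_1,H_2}(y)>\tau_hu^{-3}N_h$. Call $h$ *admissible* if

$$
\operatorname{Leb}(\hat F)\le he^u\qquad\text{and}\qquad\sup_{\hat F}\Delta_{h,h'}\le\tau_hN_h.
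$$

Let $\hat h$ be the largest admissible grid point.

A supremum over the empty set is 0. If a required grid point does not exist, take the smallest one. Step (b) is modelled on the rule of Bissantz *et al.* (2007). The random threshold makes the output insensitive to small fluctuations, a device that is used in replicable algorithms (Impagliazzo *et al.*, 2022). The sample is not split.

### 4.2. Coverage and width

**Assumption 5** (local self-similarity). For all $0<h\le H\le1/L$, we have $B(h)\ge h^L$, $B(H)\le L(H/h)^LB(h)$ and

$$
|b_h(x)|\le L\sup_{y\in I}|b_H(y)|\left(\frac h{H+|x-y|}\right)^{1/L},\qquad x\in I'. \tag{10}
$$

**Assumption 6** (sparse singularities). For $h\le1/L$, inequality (8) holds with sets $S_h$ of at most $L\{\log(1/h)\}^L$ points. Moreover, $\sup_{h\le H}B(h)/B(H)\to1$ as $H\to0$.

**Assumption 7** (supersmoothness). For all $0<h\le H\le1/L$, we have $B(h)\ge\exp(-h^{-L})$ and

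$$
\int_0^h\|\partial_sb_s\|\,ds\le L\,(h/H)^{H^{-1/L}}B(H).
$$

**Theorem 2.** Suppose that assumptions 1–3 hold, and put $\hat w=q_{\hat h}\sigma_{\hat h}$.

(a) Under assumption 5 or assumption 7, band (5) with $h=\hat h$ contains $f$ with probability tending to $1-\alpha$. For some constant $C$, we have $\hat w\le(\log n)^CD(h^{\rm opt})$ with probability tending to 1.

(b) Under assumptions 5 and 6, or under assumption 7,

$$
\frac{D(\hat h)}{D(h^{\rm opt})}\to1\qquad\text{and}\qquad\frac{\hat w}{D(h^{\rm opt})}\to1\qquad\text{in probability.}
$$

The statements are uniform over any family of densities with a common $L$, provided that condition (4) and, where it is used, the limit in assumption 6 hold uniformly.

Any band $\hat f_h\pm w\,g^{1/2}$ with $h\in\mathcal H_n$ which contains $f$ has $w\ge D(h^{\rm opt})$. In case (b), therefore, even someone who knew $f$ and chose $h$ and $w$ after seeing the sample could not obtain an asymptotically narrower band of this form.

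**Corollary 1.** Under assumptions 1–3, both parts of theorem 2 hold in examples 1 and 3. In example 1, moreover, $\hat h/h^{\rm opt}\to1$ in probability.

On $[0,1]$ and with Laplace errors, this covers both test densities of Bissantz *et al.* (2007).

### 4.3. Remark 2 (discussion of the assumptions)

Condition (10) says that bias at a fine scale is accompanied by larger bias nearby at coarser scales. It is a local relative of the polished tail condition of Szabó *et al.* (2015) and of the self-similarity conditions cited in Section 1.

Call $f$ *self-similar of order $a$ on* a closed non-empty set $S\subset I$ if, for small $h$, all $x\in I'$ and all $z\in S$,

$$
|b_h(x)|\le Ch^a\{1+\operatorname{dist}(x,S)/h\}^{-c},\qquad \sup_{y\in I,\ |y-z|\le Ch}|b_h(y)|\ge h^a/C. \tag{11}
$$

This implies assumption 5, whatever the size of $S$. For large $S$ the selector remains valid because it undersmooths. Some loss is then unavoidable, however small the positive dimension of $S$.

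**Theorem 3.** Suppose that assumptions 1 and 2 hold, that $|\Phi_\psi'(t)|\le C(1+|t|)^{-\beta-1}$ and that $\alpha<1/2$. For every $a>0$ and $d\in(0,1)$ there is a density $f$, satisfying assumption 3 and self-similar of order $a$ on a Cantor set of dimension $d$, with the following property. Consider bands of any form whose asymptotic coverage is at least $1-\alpha$, uniformly over every family that satisfies assumptions 3 and 5 with a common $L$. Then, for every $M$,

$$
\liminf_{n\to\infty}P_f\{\text{maximal width on }I\ge M\,D(h^{\rm opt})\}\ge1-2\alpha.
$$

The proof localizes the argument of Low (1997) and Armstrong (2021). A perturbation can hide among polynomially many possible positions. Under assumption 6 there are too few positions, and this is what makes factor 1 possible.

## 5. Summarizing remarks

For densities with isolated singularities, the $L_\infty$-optimal bandwidth needs no undersmoothing, and it can be estimated without loss in error, width or coverage. When the bias is spread over a set of dimension greater than $r^2$, the same bandwidth gives coverage tending to 0.

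The results are asymptotic. The tuning sequences in Section 4.1 were chosen to simplify the proofs and are not recommendations for moderate samples. Optimality is relative to estimators (1) with a global bandwidth, in the weighted distance (3), whereas Bissantz *et al.* (2007) aimed at the unweighted distance. We make no claim for their original algorithm, which with a fixed number of grid points inherits the order of its pilot bandwidth. The boundary case $\sqrt d=r$ remains open.

## Appendix A

Positive constants $c$ and $C$ may change from line to line. We write $u=u_h$ and $|v|_T=\sup_T|v|$. *Eventually* means on an event whose probability tends to 1. In Sections A.1 and A.3 the density may depend on $n$, with $L$ fixed. This gives the uniformity in theorem 2.

### A.1. Auxiliary results

Split $\Phi_K$ by a smooth dyadic partition of unity. The piece on $|t|\asymp2^{-m}$ contributes $O\{2^{-m(1+i)}(1+2^{-m}|y|)^{-i-2}\}$ to $K^{(i)}(y)$. Summing over $m\geq0$ gives

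$$
|K^{(i)}(y)|\le C_i(1+|y|)^{-1-i}. \tag{12}
$$

For a two-sided Wiener process $W$, put

$$
Y_h=\frac{\hat f_h-E\hat f_h}{\sigma_hg^{1/2}},\qquad Z_h(x)=\frac1{\|K\|_2h^{1/2}}\int K\Big(\frac{x-y}h\Big)\,dW(y).
$$

The process $Z_h(h\,\cdot)$ is stationary, its law does not depend on $h$, and its correlation function is smooth, square integrable and vanishes at infinity. We use three standard facts.

* (G1) $P(|Z_h|_I\le u+z/u)\to\Gamma(z)$ as $h\to0$ (Bickel and Rosenblatt (1973), theorem A1 and its corollary).
* (G2) If $T$ is covered by $m$ intervals of length $h$, then $P(|Z_h|_T>z)\le Cme^{-z^2/2}$, by Rice's formula.
* (G3) Let $V$ be a centred continuous Gaussian field on a subset of $I\times[H/2,H]$. Suppose that its variances are at most $v^2\leq C$ and that $\|V(p)-V(p')\|_{L_2}\le H^{-C}|p-p'|^c$. Then $P\{\sup|V|>C'(v+H)u_H\}\le H$, by Dudley's bound and Gaussian concentration.

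**Lemma 1.** Let $h^+\to0$ and $nh^-/(\log n)^{10}\to\infty$. Under assumptions 1–3, $W$ can be chosen so that eventually, for all $h\in[h^-,h^+]$,

$$
|Y_h-Z_h|_I\le u^{-2},\qquad |(h\partial_h)^iZ_h|_I\le Cu\quad(i=0,1,2).
$$

*Proof.* We work on dyadic blocks $h\in[H/2,H]$, since exceptional probabilities $O(H^{1/2})$ sum to $o(1)$. The second claim follows from inequality (12) and (G3).

With $\mathbb G_n$ the empirical process of the $X_i$,

$$
\|K\|_2\,g(x)^{1/2}Y_h(x)=h^{-1/2}\int K_h\Big(\frac{x-y}h\Big)\,d\mathbb G_n(y),\qquad \Phi_{K_h}(t)=\frac{h^\beta\Phi_k(t)}{\Phi_\psi(t/h)}.
$$

By assumption 2, $\Phi_{K_h}$ and $K_h$ are uniformly bounded. Considering $|t|\le h^{1/2}$ and $|t|>h^{1/2}$ separately gives $\|K_h-K\|_2\le Ch^c$.

First replace $K_h$ by $K$. On a grid of mesh $H^3$ in $(x,h)$, Bernstein's inequality bounds the resulting error by $C\{h^cu+u^2(nh)^{-1/2}\}$, outside an event of probability $O(H)$. Writing the error as a Fourier integral over $|t|\leq2/H$ and using $E\,n^{1/2}|\hat\Phi_n-\Phi_g|\le1$ shows that its Lipschitz constant on the block has expectation $O(H^{-3/2})$. This constant exceeds $H^{-2}$ with probability $O(H^{1/2})$, so the bound extends to the block.

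Next, let $G$ be the distribution function of $X$ and $\xi=\int g^{1/2}dW$. By Komlós *et al.* (1975), we may choose $W$ with

$$
\sup_y\Big|\mathbb G_n(y)-\int_{-\infty}^yg^{1/2}dW+G(y)\xi\Big|=O_P(n^{-1/2}\log n).
$$

Since $K'$ is integrable, partial integration shows that this substitution costs $O_P(1)(nh)^{-1/2}\log n$, simultaneously in $h$. By inequality (12), the term containing $\xi$ is at most $C|\xi|h^{1/2}u^2$.

Finally, replacing $g(y)^{1/2}$ by $g(x)^{1/2}$ produces a Gaussian error with variance $O(h^c)$, because $g$ is bounded and Hölder continuous. It is controlled by (G3). All these errors are $o(u^{-2})$. $\square$

**Lemma 2.** For every $\delta>0$, eventually and for all $h\in\mathcal H_n$, we have $|u(q_h-u)-z_\alpha|\le\delta/2$. Consequently band (5) contains $f$ if $D(h)\le\sigma_h\{u+(z_\alpha-\delta)/u\}$, and only if $D(h)\le\sigma_h\{u+(z_\alpha+\delta)/u\}$.

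*Proof.* Only the bootstrap quantile needs attention. We use the following consequence of propositions 2.1 and 4.3 of Chernozhukov *et al.* (2017). Consider $n$ independent and identically distributed centred vectors of dimension at most $n^C$, whose coordinates have variances in $[1/2,2]$ and are bounded by $M_n$. If $M_n^2(\log n)^7/n\to0$, then the laws of the normalized sum and of its bootstrap version differ by $o_P(1)$, uniformly over rectangles.

Apply this to the summands of $Y_h(x)$ on a grid of mesh $n^{-C}$ in $I\times\mathcal H_n$. Their variances tend to 1 uniformly, and $M_n^2=O\{n(\log n)^{-20}\}$. For $C$ large the discretization error is at most $1/n$ for both processes, since the summands are Hölder continuous with constants polynomial in $n$. For each $h$, the event that the maximum over $x$ is at most a given number is a rectangle.

Hence, by lemma 1 and (G1), the bootstrap distribution function at $u+z/u$ tends to $\Gamma(z)$ in probability, uniformly in $h$. Interchanging $g$ and $\tilde g$ changes suprema by a factor $1+o_P(u^{-2})$, by condition (4). As $\Gamma$ is continuous and strictly increasing, both claims follow. $\square$

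**Lemma 3.** Under assumption 4 or 5, for small $h$,

$$
\|(h\partial_h)^ib_h\|\le CB(h),\qquad i=1,2. \tag{13}
$$

Under assumption 4, 5 or 7, for small $h\le H$,

$$
B(h)\le C(h/H)^cB(H),\qquad\int_0^H\|\partial_sb_s\|\,ds\le CB(H). \tag{14}
$$

*Proof.* We have $(h\partial_h)^ib_h=l_h*f$ for a Schwartz function $l$ whose Fourier transform vanishes on $[-c_0,c_0]$. With $H=h/c_0$ we have $l_h*k_H=0$, so $l_h*f=-l_h*b_H$. On $I$ this is at most $C|b_H|_{I'}+O(h^m)$ for every $m$. Under either assumption, $|b_H|_{I'}\le CB(H)\le CB(h)$ and $B(h)\ge h^C$. This proves inequality (13).

The first inequality in expression (14) follows from Potter's bounds for regularly varying functions, or from condition (10). The second then follows by integrating inequality (13). Under assumption 7 both are immediate. $\square$

**Lemma 4.** Suppose that expression (14) holds. For every $\delta>0$, eventually

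$$
D(h)\ge(1-\delta)\max\{N_h,B(h)\}\qquad\text{for all }h\in\mathcal H_n.
$$

*Proof.* By lemma 1 we may replace $D(h)$ by $D_0(h)=|b_hg^{-1/2}+\sigma_hZ_h|_I$, and the claim holds whenever $B(h)>CN_h/\delta$.

By expression (14), the remaining bandwidths in a block $[H/2,H]$ can be divided into at most $C_\delta$ sets, on each of which $\log h$ varies by at most $\delta$ and $b_h$ by at most $\delta N_H$ in norm. By lemma 1, $D_0$ varies by at most $C\delta N_H$ on each set. Since $\delta$ is arbitrary, it suffices to treat one $h$ from each set.

Anderson's inequality, (G1) and Gaussian concentration give

$$
P\{D_0(h)\le(1-\delta)N_h\}\le P\{|Z_h|_I\le(1-\delta)u\}\le e^{-\delta^2u^2/8}.
$$

Evaluation at a maximizer of the weighted bias gives $P\{D_0(h)<B(h)-\delta N_h\}\le e^{-\delta^2u^2/2}$. These bounds sum to $o(1)$ over the blocks. $\square$

### A.2. Proof of theorem 1

We have $h_n=n^{-1/(2a+2\gamma)+o(1)}$. In this section write $h=h_ne^t$, $N=N_{h_n}$ and $u=u_{h_n}$. Until further notice, $t$ ranges over a fixed compact interval. Uniformly on it, $B(h)/N\to e^{at}$ and $N_h/N\to e^{-\gamma t}$.

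*Splitting the interval.* Take a net of mesh $u^{-3}$ in $t$. Let $T$ consist of those $x\in I$ with $\operatorname{dist}(x,S_h)\le u^{3L}h$ for some $h$ in the net. By inequalities (8) and (13),

$$
\|b_h\|_{I\setminus T}\le Cu^{-3}N\qquad\text{for all }t.
$$

Put $\rho=h_ne^u$ and $T_2=\{x\in I:\operatorname{dist}(x,T)>2\rho\}$. The set $I\setminus T_2$ is covered by $h_n^{-d-o(1)}$ intervals of length $h_n$.

Write $Z_h=Z_h^{(1)}+Z_h^{(2)}$, where $Z^{(1)}_h$ is the part of the stochastic integral over $\{y:\operatorname{dist}(y,T)\le\rho\}$. By inequality (12), $Z^{(2)}_h$ on $T$ and $Z^{(1)}_h$ on $T_2$ have variances $O(e^{-u})$. By (G3) they are eventually at most $u^{-2}$ in modulus. The processes

$$
G_1(t)=\big|b_hg^{-1/2}+\sigma_hZ_h^{(1)}\big|_T\big/N,\qquad G_2(t)=\sigma_h\big|Z_h^{(2)}\big|_{T_2}\big/N
$$

are independent.

*Limits.* For fixed $t$ we claim that, in probability,

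$$
G_1(t)\to\Lambda_1(t)=e^{at}+\sqrt d\,e^{-\gamma t},\qquad G_2(t)\to\Lambda_2(t)=e^{-\gamma t}.
$$

By (G2), $|Z_h|_{I\setminus T_2}\le\{\sqrt d+o_P(1)\}u$. This gives the upper bound for $G_1$. Since $d<1$, it also shows that the maximum of $|Z_h|$ is eventually attained in $T_2$. Put $Q_z(t)=\sigma_h(u_h+z/u_h)/N$. Then (G1), applied along arbitrary sequences of $t$, yields

$$
\sup_t\big|P\{G_2(t)\le Q_z(t)\}-\Gamma(z)\big|\to0, \tag{15}
$$

and hence the limit of $G_2$.

For the lower bound on $G_1$, select from assumption 4, part (c), $h^{-d+o(1)}$ points at which the bias has a common sign and whose mutual distances are at least $uh$. They lie in $T$, and the correlations of $Z_h$ between them tend to 0. By Slepian's inequality, the maximum over these points of $Z_h$ times the common sign is at least $\{\sqrt d-o_P(1)\}u$. Letting $\delta\to0$ proves the claim.

By inequality (13) and (G3), each $G_i$ is eventually a supremum of functions of $t$ whose first two derivatives are bounded by $C$. Thus the convergence is uniform, and $G_i(t)+Ct^2$ is convex. Bounding one-sided derivatives by difference quotients now shows that the one-sided derivatives of $G_i$ converge to $\Lambda_i'$ in probability, uniformly on interior compact intervals.

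On $I\setminus(T\cup T_2)$ the error is at most $\{\sqrt d+o_P(1)\}N_h$, uniformly in $t$ by the same Lipschitz bound. This set is therefore eventually irrelevant, and

$$
D(h)/N=\max\{G_1(t),G_2(t)\}+O(u^{-3}) \tag{16}
$$

uniformly in $t$. This proves equation (9).

*Location of the minimum.* By lemma 4 and expression (14), $\log(h^{\rm opt}/h_n)$ and $\log(\check h/h_n)$ eventually lie in a fixed compact interval. The function $\max(\Lambda_1,\Lambda_2)$ is strictly convex, so both converge to its minimizer.

The curves $\Lambda_1$ and $\Lambda_2$ cross at the point $t_0$ with $e^{(a+\gamma)t_0}=1-\sqrt d$. Also $\Lambda_1'(t)>0$ exactly when $e^{(a+\gamma)t}>\gamma\sqrt d/a$. This gives the limit of $\check h/h_n$, and shows that $\Lambda_1'(t_0)>0$ exactly when $\sqrt d<r$.

If $\sqrt d>r$, then $\Lambda_1/\Lambda_2=\gamma\sqrt d/a+\sqrt d=\sqrt d/r$ at the minimizer. Part (b) follows from lemma 2.

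*Exact coverage.* Let $\sqrt d<r$. There is a compact interval $J$ around $t_0$ on which, eventually, $G_1$ has slopes in $[c,C]$ and $G_2$ has slopes in $[-C,-c]$. They then cross at a unique $t_\times\in J$. By equation (16),

$$
\log(h^{\rm opt}/h_n)=t_\times+O(u^{-3}),\qquad D(h^{\rm opt})/N=G_1(t_\times)+O(u^{-3}).
$$

The function $Q_z$ is decreasing and uniformly Lipschitz, it tends to $\Lambda_2$, and $Q_{z+\delta}-Q_z\ge c\delta u^{-2}$. Since $\Gamma$ is continuous, it suffices to prove that $P\{G_1(t_\times)\le Q_z(t_\times)\}\to\Gamma(z)$ for all $z$.

Let $t^\sharp$ be the first point of $J$ at which $G_1\ge Q_z$, or the right end point if there is none. Eventually it is the unique zero of the increasing function $G_1-Q_z$. As $G_1-G_2$ is also increasing,

$$
G_1(t_\times)\le Q_z(t_\times)\iff t_\times\le t^\sharp\iff G_2(t^\sharp)\le G_1(t^\sharp)=Q_z(t^\sharp).
$$

The point $t^\sharp$ is a function of $G_1$ and so is independent of $G_2$. By expression (15), $P\{G_2(t^\sharp)\le Q_z(t^\sharp)\}\to\Gamma(z)$. Lemma 2 gives the coverage statement. $\square$

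### A.3. Proof of theorem 2

We apply lemma 1 on a range that contains all auxiliary bandwidths. The idea is that, given $U$, the selected bandwidth is eventually deterministic, so that the following lemma applies.

**Lemma 5.** Let $h\in\mathcal H_n$ and $F\subset I$ be deterministic, with $F$ covered by $2e^u$ intervals of length $h$. Suppose that $B(h)\le(1-\eta_h/2)N_h$ and $\|b_h\|_{I\setminus F}\le Cu^{-3}N_h$. Then band (5) has coverage tending to $1-\alpha$, and $D(h)/N_h\to1$ in probability.

*Proof.* By (G2), eventually $|Z_h|_F\le2u^{1/2}$, and then the error on $F$ is at most $(1-\eta_h/4)N_h$. By (G1), $|Z_h|_I=u+O_P(1/u)$, so this maximum is attained outside $F$. Hence $D(h)/\sigma_h=|Z_h|_I+O(u^{-2})$ eventually. Now apply (G1) and lemma 2. $\square$

Put $e_h=u^{-1/5}$.

**Lemma 6.** Let $t(h)$ be deterministic numbers such that $t(h)\in[1/2,2]$ implies $u^{-C}\le B(h)/N_h\le u^C$. Then eventually $|\tau_h-t(h)|>e_h$ at every grid point.

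*Proof.* Since $\tau_h\to1$ and $e_h\to0$ uniformly, only grid points with $t(h)\in[1/2,2]$ matter. If $h<H$ are two of them, expression (14) gives

$$
u_h^{-C}\le B(h)/N_h\le C(h/H)^\gamma B(H)/N_H\le C(h/H)^\gamma u_h^C.
$$

Thus $\log(H/h)=O(\log u_h)$. There are therefore $O(\log^2u)$ such points, with comparable values of $u$. Each violates the conclusion with probability at most $2e_h/\eta_h=2u^{-1/5}\log u$. $\square$

*Steps (a) and (b).* By expression (14), $B(h')\le Cu^{-c}B(h)$. Since $\sigma_{h'}=u^{1/4}\sigma_h$, lemma 1 gives, eventually and uniformly in $h$,

$$
R(h)=\{1+O(u^{-2})\}\|b_h-b_{h'}\|+O(u^{1/4}N_h),\qquad \|b_h-b_{h'}\|=\{1+O(u^{-c})\}B(h). \tag{17}
$$

At the two smallest grid points $B(h)/N_h$ is polynomially small in $n$, whereas at the largest it is polynomially large. So $\tilde h$ is an interior grid point, and $B(\tilde h)\le2u_{\tilde h}N_{\tilde h}$.

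*The case of assumption 7.* Apply lemma 6 with $t(h)=\|b_h-b_{h'}\|/(uN_h)$. By expression (17), $\tilde h$ eventually equals the largest grid point with $t(h)<\tau_h$, which is a function of $U$ alone.

Let $\bar h$ be the next grid point above $\tilde h$, and write $u=u_{\tilde h}$. Then $B(\bar h)\ge uN_{\tilde h}/3$. Assumption 7 gives $B(2\tilde h)\ge u^3N_{\tilde h}$, so the algorithm stops in step (b). It also gives

$$
B(\hat h)\le L\exp(-\eta_{\tilde h}\tilde h^{-1/L})B(\tilde h)\le u^{-3}N_{\hat h}.
$$

Lemma 5, applied conditionally on $U$ with $F=\emptyset$, proves the coverage statement and $D(\hat h)/N_{\hat h}\to1$.

For $h\le\bar h$ we have $N_h\ge\{1-o(1)\}N_{\hat h}$. For $h>\bar h$ we have $B(h)\ge B(\bar h)/L\ge N_{\hat h}$. By lemma 4, $D(h^{\rm opt})\ge\{1-o_P(1)\}N_{\hat h}$. Since $\hat w/N_{\hat h}\to1$ by lemma 2, both parts follow.

*The case of assumption 5.* Now $B(2\tilde h)\le CB(\tilde h)$, so by expression (17) the algorithm eventually proceeds to step (c). For $t>0$, define $F_t$ in the same way as $\hat F$, but using the inequality

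$$
|b_{H_1}(y)-b_{H_2}(y)|/g(y)^{1/2}>tu^{-3}N_h.
$$

Let $t(h)$ be the infimum of those $t$ for which

$$
\operatorname{Leb}(F_t)\le he^u\qquad\text{and}\qquad\|b_h-b_{h'}\|_{F_t}\le tN_h. \tag{18}
$$

These conditions are monotone in $t$. The components of $F_t$ have length at least $he^{u/2}$. So under the first condition, $F_t$ is covered by $2e^u$ intervals of length $h$, and by $2u^{1/2}e^u$ intervals of length $h'$.

We first bound the bias outside $F_t$. Put

$$
\omega(s)=(1+|s|/H_2)^{-1/L},\qquad V(x)=\sup_{y\in I}|b_{H_2}(y)|\,\omega(x-y).
$$

Condition (10) gives $|b_{H_1}|\le Lu^{-1/L}V$ and $|b_h|\le LV$. Since $\omega(x-y)V(y)\le V(x)$, we obtain $|b_{H_1}(y)|\,\omega(x-y)\le V(x)/2$ for large $n$. Therefore

$$
|b_h(x)|\le LV(x)\le2L\sup_{y\in I}|b_{H_2}(y)-b_{H_1}(y)|\,\omega(x-y).
$$

Let $x\notin F_t$ with $t\le3$. Points with $|x-y|\le he^{u/2}$ contribute at most $Cu^{-3}N_h$. The others contribute at most $Cu^{9L}B(h)(u^9e^{-u/2})^{1/L}$. Hence

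$$
\|b_h\|_{I\setminus F_t}\le Cu^{-3}\{N_h+B(h)\}. \tag{19}
$$

If condition (18) holds for some $t\in[1/2,3]$, then inequality (19) and $B(h')\le Cu^{-c}B(h)$ imply

$$
B(h)\le(1+Cu^{-c})\,tN_h. \tag{20}
$$

In the other direction, if $B(h)\le u^{-9L-4}N_h$, then $F_{1/3}$ is empty and $t(h)\le1/3$. Thus lemma 6 applies to $t(h)$.

We next compare admissibility with condition (18). The noise in $\Delta_{H_1,H_2}$ is eventually at most $CN_{H_1}\le Cu^{-4}N_h$, because $\gamma\ge1/2$. Hence

$$
F_{\tau_h+e_h}\subset\hat F\subset F_{\tau_h-e_h}.
$$

Given $U$, the two outer sets are deterministic. If one of them has measure at most $he^u$, then by (G2) both $|Z_h|$ and $|Z_{h'}|$ are at most $2u^{1/2}$ on it, except with probability $O(e^{-u/2})$. There are $O(m\log m)$ grid points with $m\le u_h<m+1$, so these probabilities sum to $o(1)$. On all such sets the noise in $\Delta_{h,h'}$ is therefore $O(u^{-1/4}N_h)=o(e_hN_h)$.

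Consequently $t(h)<\tau_h-e_h$ implies that $h$ is admissible, and admissibility implies $t(h)\le\tau_h+e_h$. By lemma 6, $\hat h$ eventually equals the largest grid point with $t(h)<\tau_h$. This point exists and is a function of $U$ alone.

At this point condition (18) holds with $t=\tau_h\le1-\eta_h$. Since $u^{-c}=o(\eta_h)$, inequalities (19) and (20) verify the hypotheses of lemma 5 with $F=F_{\tau_h}$. This proves the coverage statement and $D(\hat h)/N_{\hat h}\to1$.

It remains to compare with $h^{\rm opt}$. By inequality (20), $\hat h$ is not the largest grid point. Let $\bar h$ be the next one above it, so that $t(\bar h)\ge\tau_{\bar h}$ and $N_{\bar h}/N_{\hat h}\to1$. Then $B(\bar h)>u_{\bar h}^{-9L-4}N_{\bar h}$. Lemma 4 gives

$$
D(h^{\rm opt})\ge\{1-o_P(1)\}\min\Big\{N_{\bar h},\ \inf_{h\in\mathcal H_n,\ h\ge\bar h}B(h)\Big\}. \tag{21}
$$

With expression (14), this completes part (a).

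Suppose that assumption 6 also holds, and consider any $h$ with $B(h)\le N_h$. Each point $y$ in the definition of $F_{1/2}$ satisfies $|b_{H_i}(y)|\ge cu^{-3-9L}B(H_i)$ for $i=1$ or $2$. By inequality (8) it lies within $u^Ch$ of $S_{H_1}\cup S_{H_2}$. Thus $\operatorname{Leb}(F_{1/2})\le u^Che^{u/2}\le he^u$, and so

$$
t(h)\le\max\big[1/2,\ \{1+o(1)\}B(h)/N_h\big].
$$

Since $t(\bar h)\ge\tau_{\bar h}\to1$, we conclude that $B(\bar h)\ge\{1-o(1)\}N_{\bar h}$. By the asymptotic monotonicity in assumption 6, the minimum in inequality (21) is $\{1-o(1)\}N_{\hat h}$. This proves part (b). $\square$

### A.4. The examples and proof of corollary 1

*Condition (11) implies assumption 5.* We have $B(h)\asymp h^a$, and we may take $c\le a$. Given $x$, let $z\in S$ be nearest to it and put $s=|x-z|$. Choose $y$ from the second inequality in condition (11) at bandwidth $H$. Then

$$
|b_H(y)|\Big(\frac h{H+|x-y|}\Big)^c\ge c'H^a\Big(\frac h{H+s}\Big)^c\ge c'h^a\Big(\frac H{H+s}\Big)^c\ge c'h^a(1+s/h)^{-c},
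$$

which gives condition (10).

*Example 1.* The kernel is a Schwartz function with integral 1, and all its higher moments vanish. Taylor expansion therefore gives equation (6) with $\varphi_z=k*p_z-p_z$, and shows that $\varphi_z$ decreases faster than every power.

The Fourier transform of $\varphi_z$ vanishes near 0. If $\varphi_z$ vanished on $(0,\infty)$ or on $(-\infty,0)$, this transform would extend analytically to a half-plane and so would vanish identically. Then $p_z=k*p_z$ would be smooth and homogeneous, and hence a polynomial.

Thus $B(h)/h^a$ has a positive limit, even if $z$ is an end point of $I$, and condition (11) holds. Assumptions 4 (with $d=0$), 5 and 6 follow with $S_h=S$.

*Example 2.* Take $z=0$ after translation, and put $F(x)=x_+^\nu\exp(ix^{-\theta})$. For $x\le h^{1/(1+3\theta/4)}$, both $F(x)$ and $k_h*F(x)$ are $O(h^{a+c})$. For larger $x$ in a bounded range, $\epsilon=hx^{-1-\theta/2}$ is at most $h^c$.

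Put $s=\theta hx^{-1-\theta}$ and write $F(x-hy)=F(x)e^{isy}A(y)$. Then $A(0)=1$, and differentiation gives $|A^{(j)}(y)|\le C_j\epsilon^j$ for $|y|\le c/\epsilon$. Hence, for every $m$,

$$
k_h*F(x)=F(x)\sum_{j<m}\frac{A^{(j)}(0)}{j!}(-i)^j\Phi_k^{(j)}(s)+O(\epsilon^m).
$$

The terms with $j\ge1$ vanish unless $x\le Ch^{1/(1+\theta)}$, and so they are $O(h^{a+c})$. Taking imaginary parts proves equation (7).

With $x=vh^{1/(1+\theta)}$, the amplitude in equation (7) is $h^a$ times a fixed, non-zero, continuous and compactly supported function of $v$. On any fixed interval around a maximizing $v$, the sine has extrema at distances of order $h$. Assumption 4 follows with $d=\theta/(1+\theta)$, taking for $S_h$ an $h$-net of the support.

*Example 3.* Let $s^2$ be the variance, and put

$$
A(h)=|b_h(\mu)|=\frac1{2\pi h}\int\{1-\Phi_k(t)\}\exp\{-s^2t^2/(2h^2)\}\,dt.
$$

Then $B(h)\asymp A(h)\geq\exp(-h^{-3})$ for small $h$. Monotonicity of $\Phi_k$ gives $\int_0^h\|\partial_vb_v\|\,dv\le CA(h)$. Since the integrand vanishes for $|t|\le c_0$,

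$$
\frac{A(h)}{A(H)}\le\frac Hh\exp\Big\{-\frac{s^2c_0^2}2(h^{-2}-H^{-2})\Big\}\le\Big(\frac hH\Big)^{s^2c_0^2H^{-2}-1}.
$$

This is assumption 7. Corollary 1 now follows from theorems 1 and 2. $\square$

### A.5. Proof of theorem 3

Let $S\subset I$ be the symmetric Cantor set of dimension $d$. Fix an integer $m\ge\max(a,\beta)+1$. Choose a non-zero $\varphi\in C^\infty$, supported in $(-1/4,1/4)$, whose moments of order less than $m$ vanish. For a gap $J$ of $S$ with centre $x_J$, put $\varphi_J(x)=|J|^a\varphi\{(x-x_J)/|J|\}$.

Let $f_0$ be the Cauchy density and $f=f_0+\sum_J\varphi_J$, with $\varphi$ so small that $f\ge f_0/2$. Then $g(x)\ge c/(1+x^2)$. For $A\ge2$ and all sufficiently short gaps, $f_J=f+(A-1)\varphi_J$ is also a density.

These densities satisfy assumption 3 and condition (11), with constants that do not depend on $J$. To check condition (11), split the sum of bumps at gap length $h$.

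* The part from shorter gaps is $O(h^a)$ and is supported within distance $h$ of $S$.
* The remaining part has $m$th derivative $O[\{h+\operatorname{dist}(x,S)\}^{a-m}]$.

The decay of $k$ and Taylor expansion give the first inequality in condition (11). They also show that the $m$th derivative of the smoothed density is $O(h^{a-m})$.

For small fixed $\delta$, each $z\in S$ is within distance $Ch$ of a gap of length $\ell\asymp\delta h$. A suitable $m$th difference of the density within this gap has modulus at least $c\ell^a$. The same difference of the smoothed density is $O(\ell^mh^{a-m})$. For $\delta$ small, this gives the second inequality.

Let $\rho$ be the largest gap length with $nA^2\rho^{2a+2\gamma}\le\epsilon\log n$, where $\epsilon>0$ is chosen below. For gaps of this length put $v_J=(f_J-f)*\psi$ and $w_J(x)=1+|x-x_J|/\rho$. Apply Plancherel's identity to $v_J$ and to $(x-x_J)v_J$, using the vanishing moments and the bounds on $\Phi_\psi$ and $\Phi_\psi'$. This gives

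$$
\int v_J^2w_J^2\le CA^2\rho^{2a+2\gamma},
$$

with $C$ independent of $A$. Also $(1+x^2)/(w_Jw_{J'})\le C/(1+|x_J-x_{J'}|/\rho)$. By the Cauchy–Schwarz inequality,

$$
n\int\frac{|v_Jv_{J'}|}g\le\frac{C\epsilon\log n}{1+|x_J-x_{J'}|/\rho}.
$$

Choose $m_n\ge c\rho^{-d}/\log^2n$ of these gaps, with centres at mutual distances at least $\rho\log^2n$. The $\chi^2$-divergence of the uniform mixture of the corresponding sample laws from the sample law under $f$ is

$$
m_n^{-2}\sum_{J,J'}\Big(1+\int\frac{v_Jv_{J'}}g\Big)^n-1\le\frac{n^{C\epsilon}}{m_n}+e^{C\epsilon/\log n}-1.
$$

This tends to 0 for a sufficiently small $\epsilon$, which does not depend on $A$.

Let $E$ be the event that the band contains $f$ and has maximal width less than $w=(A-1)\rho^a\sup|\varphi|$. On $E$ it contains none of the chosen $f_J$. Uniform coverage gives $P_{f_J}(E)\le\alpha+o(1)$ uniformly in $J$, and hence $P_f(E)\le\alpha+o(1)$. So under $f$ the maximal width is at least $w$ with probability at least $1-2\alpha-o(1)$.

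Finally, $w\ge cA^{1-r}(\log n/n)^{r/2}$, with $c$ independent of $A$. Lemma 1 at $h=(\log n/n)^{1/(2a+2\gamma)}$ shows that eventually $D(h^{\rm opt})\le C(\log n/n)^{r/2}$. Taking $A$ large completes the proof. $\square$

## References

Armstrong, T. B. (2021) Adaptation bounds for confidence bands under self-similarity. *Bernoulli*, **27**, 1348–1370.

Armstrong, T. B. and Kolesár, M. (2020) Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.*, **11**, 1–39.

Bickel, P. J. and Rosenblatt, M. (1973) On some global measures of the deviations of density function estimates. *Ann. Statist.*, **1**, 1071–1095.

Bissantz, N., Dümbgen, L., Holzmann, H. and Munk, A. (2007) Non-parametric confidence bands in deconvolution density estimation. *J. R. Statist. Soc.* B, **69**, 483–506.

Bull, A. D. (2012) Honest adaptive confidence bands and self-similar functions. *Electron. J. Statist.*, **6**, 1490–1516.

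Chernozhukov, V., Chetverikov, D. and Kato, K. (2014) Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.*, **42**, 1787–1818.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017) Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, **45**, 2309–2352.

Devroye, L. and Lugosi, G. (1996) A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.*, **24**, 2499–2512.

Donoho, D. and Jin, J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, **32**, 962–994.

Giné, E. and Nickl, R. (2010) Confidence bands in density estimation. *Ann. Statist.*, **38**, 1122–1170.

Hall, P. and Horowitz, J. (2013) A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.*, **41**, 1892–1921.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022) Reproducibility in learning. In *Proc. 54th ACM Symp. Theory of Computing*, pp. 818–831.

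Kato, K. and Sasaki, Y. (2018) Uniform confidence bands in deconvolution with unknown error distribution. *J. Econometr.*, **207**, 129–161.

Komlós, J., Major, P. and Tusnády, G. (1975) An approximation of partial sums of independent RV's, and the sample DF, I. *Z. Wahrsch. Ver. Geb.*, **32**, 111–131.

Lepski, O. V. (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Lepski, O. (2013) Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. *Ann. Statist.*, **41**, 1005–1034.

Lounici, K. and Nickl, R. (2011) Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.*, **39**, 201–231.

Low, M. G. (1997) On nonparametric confidence intervals. *Ann. Statist.*, **25**, 2547–2554.

Mallat, S. and Hwang, W. L. (1992) Singularity detection and processing with wavelets. *IEEE Trans. Inform. Theory*, **38**, 617–643.

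Patschkowski, T. and Rohde, A. (2019) Locally adaptive confidence bands. *Ann. Statist.*, **47**, 349–381.

Picard, D. and Tribouley, K. (2000) Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.*, **28**, 298–335.

Stone, C. J. (1984) An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, **12**, 1285–1297.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015) Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, **43**, 1391–1428.

Tsybakov, A. B. (1998) Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.*, **26**, 2420–2469.
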